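# Few Epochs Cannot Predict Many: A Sharp Forecasting Horizon for Multi-Epoch Scaling in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for repeated data are fitted on short runs and then used to plan long ones. Yan et al. (2026) computed the effective reuse rate $E(K,N)$ of $K$ epochs on $N$ samples for two families of linear regression problems. In both, four moments of the input determine the answer. We show how far laws of this kind can extend to general bounded data. Suppose that the test loss of every run of at most $m$ epochs is known to accuracy $e^{-B}$. Then the loss can be forecast for
$$\Theta\Big(m+\frac{m\min\{m,B\}}{\log N}\Big)$$
epochs, and no further. Beyond this horizon, two problems that fit the same measurements can have tuned losses and reuse rates that differ by a power of $N$. For fixed $m$, this happens already at epoch $m+1$, even with exact measurements. A general law for $K$ epochs therefore needs input moments of order $\Theta(\min\{K,\sqrt{K\log N}\})$. We also construct fixed Zipf distributions whose losses coincide for $m$ epochs at every dataset size. The reuse rate saturates at a constant for one of them and at a power of $N$ for the others.

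## 1 Introduction

A scaling law is useful because it predicts training runs that have not been performed (Kaplan et al., 2020; Hoffmann et al., 2022). When data are scarce, one quantity to predict is the value of further epochs. Muennighoff et al. (2023) fitted a law in which this value saturates at a level independent of the dataset size.

Yan et al. (2026) showed that the level can depend on the dataset size. They study the *effective reuse rate* $E(K,N)$: one-pass SGD needs $E(K,N)\cdot N$ fresh samples to match $K$ epochs on $N$ samples. For strongly convex linear regression, they prove that it saturates at a multiple of $\log N$ determined by the Hessian. For a one-hot Zipf model, it saturates at a power of $N$ determined by second and fourth moments. They conclude that laws for data reuse must model the data distribution, and they leave general distributions open.

This raises the question we study: *how much must be known about a distribution, through its moments or through shorter training runs, to predict the value of $K$ epochs?*

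**Our Contributions.** Define
$$K_{\rm hor}(m,N,B):=m+\frac{m\min\{m,B\}}{\log N}.$$

1. In Section 4, we construct two problems that no run of at most $m$ epochs distinguishes at accuracy $e^{-B}$. After $O(K_{\rm hor})$ epochs, their tuned risks and reuse rates differ by a factor $N^{0.1}$ (Theorem 4.1). An explicit, dimension-free forecast works for $\Omega(K_{\rm hor})$ epochs, so the horizon is sharp (Theorem 4.2).
2. In Section 5, we give fixed Zipf distributions with identical losses for $m$ epochs and $E(K,N)\asymp\min\{K,m^2N^{b/(a-b)}\}$. Here $b\ge0$ varies across the family and cannot be read from those losses.
3. In Section 6, we show that the horizon for exact measurements stays the same when the learning rate schedule and the data order are also tuned.

## 2 Related Work

**Scaling Laws with Data Reuse.** Lovelace et al. (2026) and Chai and Xiong (2026) refine the empirical law of Muennighoff et al. (2023). Lin et al. (2025) derive multi-pass rates for Gaussian data, and Yang et al. (2026) give a mean-field theory of multi-epoch training. These works propose or derive laws for particular models. Our lower bounds constrain every law that is calibrated on short runs or on low-order moments.

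**Limits of Extrapolation.** Caballero et al. (2023) observe that sharp breaks obstruct the extrapolation of scaling curves. The preprint arXiv:2612.50236 gives sharp stability exponents for extrapolating ridge bias curves in the penalty. The closest classical result is the $n\log n$ horizon for predicting unseen species (Orlitsky et al., 2016). Our two problems must agree on much more than one curve: they agree simultaneously over dataset sizes, schedules and data orders.

**Borrowed Tools.** Moment matching at Chebyshev nodes is standard (Wu and Yang, 2019). The random-walk expansion of $z^J$ is due to Newman and Rivlin (1976) and Carne (1985). Computing second moments with two walkers is standard for averaging processes (Aldous and Lanoue, 2012). That per-sample variables can remove gradient noise is the idea behind dual coordinate ascent (Shalev-Shwartz and Zhang, 2013).

Ordered products of noncommuting positive operators are approximated by low-degree polynomials in arXiv:2612.21570. Theorem 6.1(a) is a result of that kind, with a separate degree bound for each sample and with label noise. Its change of variable is in the spirit of Eyre and Milton (1999).

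**Comparison with Yan et al. (2026).** We use their algorithm and their definition of $E(K,N)$, and our lower bounds lie in their range $K=O(N^{0.1})$. Their strongly convex theorem fixes the distribution and lets $N\to\infty$. The problems in Theorem 4.1 depend on $N$, so there is no contradiction. Theorem 4.1 shows that no formula using boundedly many moments can make their result uniform over distributions. Theorem 5.1 shows the same obstruction for fixed distributions without strong convexity.

## 3 Preliminaries

**Notations.** Logarithms are natural. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We write $\mathsf T_j$ for the Chebyshev polynomial with $\mathsf T_j(\cosh z)=\cosh jz$.

**Linear Regression Problem.** A *problem* consists of an input law with $\|x\|\le1$, a target $w^*$, and independent noise $\xi$ with mean zero and variance $\sigma^2$. Labels are $y=\langle w^*,x\rangle+\xi$. With $H=\mathbb E[xx^\top]$ and $\theta=w-w^*$, the excess risk is $\mathcal R=\frac12\theta^\top H\theta$. Let $\mathcal P_N$ be the class of finite-dimensional problems with $\|w^*\|^2\le N$ and $\sigma\le1$.

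**Multi-Epoch SGD.** Training starts at $w=0$, and a step with learning rate $\eta\in[0,1]$ is
$$\theta\leftarrow(I-\eta xx^\top)\theta+\eta\xi x. \tag{1}$$
A *run* on $n$ i.i.d. samples is a finite sequence of sample indices and learning rates, possibly random but independent of the data. Its *multiplicity* is the largest number of times that one index is used.

Let $\bar{\mathcal R}(K,N;\eta)$ be the expected final risk after $K$ independently shuffled epochs on $N$ samples at constant rate $\eta$. Following Yan et al., put
$$\bar{\mathcal R}^*(K,N)=\inf_{0<\eta\le1}\bar{\mathcal R}(K,N;\eta),\qquad E(K,N)=\frac1N\min\{T:\bar{\mathcal R}^*(1,T)\le\bar{\mathcal R}^*(K,N)\}.$$
A subscript indicates the problem.

**Definition 3.1 (Twins).** Two problems are *$(m,B)$-twins* if their expected final risks differ by at most $e^{-B}$ for every run of multiplicity at most $m$ on at most $e^B$ samples. When $B=\infty$, we call them *$m$-twins*.

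**Lemma 3.2.** Problems with the same $w^*$, the same $\sigma$, and the same input moments up to order $4m$ are $m$-twins.

*Proof.* By (1), the final $\theta$ is affine in the noises and has degree at most $2m$ in each input. After averaging over the noises, the risk has degree at most $4m$ in each of the independent inputs. ∎

## 4 The Forecasting Horizon of Multi-Epoch SGD

### 4.1 Main Results

**Theorem 4.1 (No Forecast Beyond the Horizon).** Let $N$ be sufficiently large, $1\le m\le N^{0.1}$ and $B\in[\log N,\infty]$. There are $(m,B)$-twins in $\mathcal P_N$, with the same target, noise and positive definite Hessian, that have the following properties.

(a) For every $K$ with $C\,K_{\rm hor}(m,N,B)\le K\le N^{0.1}$,
$$\bar{\mathcal R}_0^*(K,N)\ge N^{-0.75},\qquad \bar{\mathcal R}_1^*(K,N)\le N^{-0.85},\qquad E_1(K,N)\ge N^{0.1}E_0(K,N).$$

(b) If $B=\infty$, their input moments agree up to order $4m$. If in addition $N$ is large in terms of $m$, then already at $K=m+1$, both $\bar{\mathcal R}_0^*/\bar{\mathcal R}_1^*$ and $E_1/E_0$ are at least $N^{1/(20m)}$.

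A forecaster whose measurements have error up to $e^{-B}$ may receive the same numbers from both twins. In case (a), its prediction is then wrong by a factor of at least $N^{0.05}$ on one of them. The next theorem shows that the twins separate as early as possible.

**Theorem 4.2 (A Forecast up to the Horizon).** Let $1\le r\le m<K$. There are epochs $0\le k_0<\dots<k_r\le m$ and coefficients $c_0,\dots,c_r$, depending only on $(r,m,K)$, with $\sum_j|c_j|\le e^r$. For every finite-dimensional problem and all $N$ and $\eta$, they satisfy
$$\Big|\bar{\mathcal R}(K,N;\eta)-\sum_{j=0}^rc_j\bar{\mathcal R}(k_j,N;\eta)\Big|\le CK^6(\|w^*\|+\sigma KN)^2\,e^{-(r+1)(m+1)/(4K)}.$$
In particular, let $N\ge2$, $B\ge6\log N$ and $K\le\min\{N,cK_{\rm hor}(m,N,B)\}$. On $\mathcal P_N$, measurements of the first $m$ epochs with error $e^{-B}$ determine $\bar{\mathcal R}(K,N;\eta)$ to within $N^{-2}$ for every $\eta$. They therefore determine $\bar{\mathcal R}^*(K,N)$ to the same accuracy.

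**Larger Datasets Have Shorter Horizons.** With exact measurements, the horizon is $m+m^2/\log N$. It is nearly quadratic in $m$ when $m\gg\log N$, and only linear once $\log N$ exceeds $m$. With polynomially accurate measurements, $B\asymp\log N$, it is always $\Theta(m)$.

**Corollary 4.3 (Moments Needed by a Scaling Law).** Let $C\le K\le N^{0.1}$. Consider the least $M$ such that $w^*$, $\sigma$ and the input moments up to order $M$ determine $\bar{\mathcal R}^*(K,N)$ to within $N^{-2}$ on $\mathcal P_N$. Then
$$M\asymp\min\{K,\sqrt{K\log N}\}.$$

### 4.2 Proof Sketch

Complete proofs are in Appendix A.

**Step 1: Hiding Samples That Cannot Be Memorized.** Each sample will have a private feature, whose squared norm $\Lambda$ sets how fast its label is memorized. The following lemma hides an atom at $\Lambda=0$ from the low-order moments.

**Lemma 4.4.** Let $r\ge1$, $s>0$ and $0<L\le1$. Put $\kappa=L\tanh^2s$ and $\alpha=\cosh^{-2}(rs)$. There are finitely supported probability measures $\mu_t$, for $0\le t\le\kappa$, whose moments up to order $r$ do not depend on $t$, and
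$$\operatorname{supp}\mu_t\subset\{t\}\cup[\kappa,L],\qquad \mu_t(\{t\})\ge\alpha.$$

**Step 2: Building the Twins.** Put $h=N^{-1/2}$, $p=(\log N)/N$ and $d=N^7$. Take an orthonormal basis $e_{\rm s},e_{\rm c},e_1,\dots,e_d$, consisting of a slow, a common and $d$ private directions. Let $v$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Inputs have three types.

| Type | Probability | Input |
|---|---|---|
| rare | $p$ | $e_{\rm s}$ |
| coupled | $(1-p)/2$ | $\sqrt h\,e_{\rm c}+\sqrt\Lambda\,v$, with $\Lambda\sim\mu$ |
| decoy | $(1-p)/2$ | $\sqrt\Lambda\,v$, with $\Lambda\sim\mu'$ |

Problem 0 uses $(\mu,\mu')=(\mu_0,\mu_\kappa)$, and problem 1 uses $(\mu_\kappa,\mu_0)$. In both, $w^*=p^{-1/2}e_{\rm s}$ and $\xi$ is a uniform sign. The signal and the noise each have second moment one.

**Step 3: Amplifying the Hidden Atom.** The rare feature rules out small learning rates. At larger rates, the common coordinate fluctuates in proportion to the label noise that has not yet been memorized. In problem 1, every coupled label is memorized exponentially fast. In problem 0, a fraction $\alpha$ of them is never memorized. The atom can be as small as $N^{-0.1}$ and still dominate the risk. This is the source of the factor $\log N$ in the horizon.

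**Step 4: Forecasting by Reversibility.** A shuffled epoch and its reversal are equally likely. The operator that advances second moments is therefore self-adjoint, apart from a nilpotent term caused by label noise. Its high powers can then be approximated by polynomials of low degree.

## 5 Fixed Twins with Zipf-distributed Data

We next give examples that do not depend on $N$. As in the solvable model of Yan et al., the inputs are one-hot and there is no label noise. We work in infinite dimension, with target coordinates $w_i^*=\pm1$. We allow each feature to occur at several magnitudes, and we allow the input $0$.

**Theorem 5.1 (Short Runs Do Not Determine the Saturation Exponent).** Fix $a>1$ and $0<b_0<a-1$. For every $m$, there are problems $\mathcal D_b$, for $0\le b\le b_0$, that are pairwise $m$-twins and share a Hessian with eigenvalues $\lambda_i\propto i^{-a}$. For all $K\ge1$ and $N\ge Cm^2$,
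$$E_b(K,N)\asymp\min\big\{K,\;m^2N^{b/(a-b)}\big\}.$$
All constants depend only on $a$ and $b_0$.

**Both Proposed Laws Fit the Same Experiments.** For $b=0$, reuse saturates at a level independent of $N$, as in Muennighoff et al. (2023). For $b>0$, it saturates with the exponent found by Yan et al. Yet the losses agree exactly for every dataset size, schedule and order, as long as no sample is used more than $m$ times. Such losses cannot decide whether larger datasets can be repeated more. The proof is in Appendix B.

## 6 Learning Rate Decay and Other Data Orders

Learning rate decay suppresses the fluctuations used in Theorem 4.1, so one might hope that it lengthens the horizon. It does not. Let $\bar{\mathcal R}^\dagger(K,N)$ be the infimum of the expected risk over all runs of multiplicity at most $K$ on $N$ samples.

**Theorem 6.1 (The Horizon under Arbitrary Schedules).** Let $N$ be sufficiently large.

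(a) For every $A>0$, there is $c_A>0$ with the following property. If $K\le\min\{N,c_A(m+m^2/\log N)\}$, then any two $m$-twins in $\mathcal P_N$ have expected risks within $N^{-A}$ of each other on every run of multiplicity at most $K$ on $N$ samples. The same holds for $\bar{\mathcal R}^\dagger(K,N)$.

(b) If $C(m+m^2/\log N)\le K\le N^{0.1}$, there are noiseless $m$-twins in $\mathcal P_N$ with
$$\bar{\mathcal R}_0^\dagger(K,N)\ge N^{-22},\qquad \bar{\mathcal R}_1^\dagger(K,N)\le\bar{\mathcal R}_1(K,N;1)\le N^{-1/4}\,\bar{\mathcal R}_0^\dagger(K,N).$$

The proof is in Appendix C.

## 7 Conclusion

We determined, up to constants, how many epochs of linear regression can be forecast from shorter runs, and how many moments a general multi-epoch law needs. Three questions remain.

(i) The problems in Theorems 4.1 and 6.1(b) have dimension polynomial in $N$. We do not know the smallest dimension in which the factor $\log N$ appears.

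(ii) Our lower bounds concern forecasts from test losses or moments. Inspecting individual samples would distinguish our twins, which suggests using per-sample memorization statistics in scaling laws.

(iii) The results are worst-case, and they do not show that language data contain such twins.

## A Proofs for Section 4

### A.1 Step I: Proof of Lemma 4.4

The polynomial $Q(z)=\mathsf T_r\big(\frac{L+\kappa-2z}{L-\kappa}\big)$ takes the values $(-1)^j$ at points $\kappa=z_0<\dots<z_r=L$. Let $\ell_j(t)=\prod_{i\ne j}\frac{z_i-t}{z_i-z_j}$ be the Lagrange basis. On $[0,\kappa]$, the function $(-1)^j\ell_j$ is nonnegative and nonincreasing. Hence
$$\sum_j|\ell_j(0)|=Q(0)=\mathsf T_r(\cosh2s)=\cosh2rs.$$
Since $\sum_j\ell_j(0)=1$, the positive parts $\ell_j(0)^+$ sum to $\cosh^2(rs)=1/\alpha$. Define
$$\mu_t=\alpha\delta_t+\alpha\sum_j\big(\ell_j(0)^+-\ell_j(t)\big)\delta_{z_j}.$$
All weights are nonnegative. If $P$ has degree at most $r$, then $\int P\,d\mu_t=\alpha\sum_j\ell_j(0)^+P(z_j)$. This does not depend on $t$, and it equals $1$ for $P=1$. ∎

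### A.2 Step II: The Two Problems Are Twins

Take $s=(\log N)/(20r)$, so that $\alpha\ge e^{-2rs}=N^{-0.1}$. Put $q=1-\kappa$. The Hessian of both problems is diagonal. Its entries are $p$, $\bar h=(1-p)h/2$, and $d$ equal positive numbers that are at most $1/d$.

We choose $r$ and $L$ so that the problems are twins and
$$q^{K-1}\le2N^{-1/4}\quad\text{whenever } CK_{\rm hor}\le K\le N^{0.1}. \tag{2}$$

**Case 1: $m\le20B$.** Take $r=2m-1$ and $L=1-h$, and consider a nonconstant monomial of degree at most $4m$.

- If it contains the slow coordinate, only rare inputs contribute.
- If it contains only private coordinates, its mean depends only on $\mu+\mu'$.
- Otherwise, its private degree is at most $4m-1$. Odd private degrees have mean zero, and even ones involve moments of $\Lambda$ of order at most $r$.

The problems are thus $m$-twins by Lemma 3.2.

Since $\cosh^{-2}s\le q\le\min\{1,\cosh^{-2}s+h\}$, we have
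$$q^k\le\cosh^{-2k}s+kh. \tag{3}$$
Now (2) follows from $\log\cosh s\ge\frac13\min\{s,s^2\}$, together with $s\ge(\log N)/(40m)$ and $m\le20\min\{m,B\}$.

**Case 2: $m>20B$.** Take $r=\lceil14B\rceil$ and $L=r/(12m)\le1/16$. Then $s\le1/280$, so
$$\kappa\ge Ls^2/2\gtrsim\frac{\log^2N}{mB}.$$
This gives (2).

Fix a run of multiplicity at most $m$ on $n\le e^B$ samples. We pass from problem 0 to problem 1 one sample at a time. Fix everything except the signed private coefficient $\tau=\pm\sqrt\Lambda$ of that sample. By (1), the final $\theta$ is a polynomial in $\tau$. For complex $\tau$ with $|\tau|^2\le eL$,
$$\|\theta\|\le(1+h+eL)^m(\sqrt N+mn)\le2e^{1+r/4+2B}.$$
Averaged over the sign of $\tau$, the risk is therefore a polynomial in $\Lambda$ bounded by $M=2e^{2+r/2+4B}$ on the disc $|\Lambda|\le eL$.

By Cauchy's estimates, this polynomial is within $Me^{-r}$ of its degree-$r$ Taylor polynomial on $[0,L]$. Each replacement thus changes the expected risk by at most $2Me^{-r}$. The total change is at most $4e^{2+5B-r/2}\le e^{-B}$.

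### A.3 Step III: The Multi-Epoch Risks

Write $\theta^{\rm s}$ and $\theta^{\rm c}$ for the slow and common coordinates, and put $u=\sqrt h\,\theta^{\rm c}$. The part of $\theta$ orthogonal to $e_{\rm s}$ starts at zero and evolves separately from $\theta^{\rm s}$. After $T$ steps, its norm is at most $T$. Hence
$$0\le2\mathcal R-p(\theta^{\rm s})^2-\tfrac{1-p}2u^2\le T^2/d. \tag{4}$$
The expected number of rare steps is $pT$, so $\mathbb E[-\sqrt p\,\theta^{\rm s}]\ge1-\eta pT$. Thus, for any number of epochs,
$$\eta pT\le\tfrac12\quad\Longrightarrow\quad\mathbb E\mathcal R\ge\tfrac18. \tag{5}$$

**A walk on a star.** Draw $v$ for every sample, whatever its type. Let $\mathcal G$ be the event that the $N$ private coordinates are distinct. It has probability at least $1-N^{-5}$. It is independent of the types, the values $\Lambda_i$, the noises and the permutations.

Work on $\mathcal G$, and number the coupled samples $1,\dots,n$. Put $\rho_i=\xi_i-\sqrt{\Lambda_i}\langle v_i,\theta\rangle$. Initially $u=0$ and $\rho_i=\xi_i$. A step on sample $i$ performs
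$$(u,\rho_i)\leftarrow\big((1-\eta h)u+\eta h\rho_i,\ (1-\eta\Lambda_i)\rho_i+\eta\Lambda_iu\big).$$
Rare and decoy steps change none of these variables.

These updates are stochastic matrices, which we read as a walk on a star with leaves $1,\dots,n$. The walker starts at the hub and follows the run backwards. At a step on $i$, it moves from the hub to $i$ with probability $\eta h$, and from $i$ to the hub with probability $\eta\Lambda_i$. Let $\pi_i$ be its probability of ending at leaf $i$, given the inputs and permutations. The final value of $u$ is $\sum_i\pi_i\xi_i$, so
$$\mathbb E_\xi\,u^2=\sum_{i=1}^n\pi_i^2. \tag{6}$$

**Lemma A.1.** For $K\le N^{0.1}$, we have $\bar{\mathcal R}_0^*(K,N)\gtrsim\underline R:=\alpha h/(K\log N)$.

*Proof.* By (5), we may assume $\eta>1/(2K\log N)$. Then $\eta hN\ge1$. Consider the sample followed by exactly $j$ further steps, where $0\le j<N$. With probability at least $(1-p)\alpha/2$, it is coupled and has $\Lambda_i=0$. A walker that enters its leaf never leaves, so $\pi_i\ge\eta h(1-\eta h)^j$. By (6),
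$$\mathbb Eu^2\gtrsim\alpha\sum_{j<N}(\eta h)^2(1-\eta h)^{2j}\gtrsim\alpha\eta h.$$
Now apply (4). ∎

**Lemma A.2.** For $K\le N^{0.1}$, we have $\bar{\mathcal R}_1(K,N;1)\lesssim hq^{2K-2}+(K+\log N)/N$.

*Proof.* After any rare step, $|\theta^{\rm s}|=1$. Hence $p\,\mathbb E(\theta^{\rm s})^2\le(1-p)^N+p\lesssim(\log N)/N$. We always have $u^2\le N^4$, and $\Pr(n<N/4)\le e^{-cN}$. By (4), it suffices to bound (6) on $\mathcal G\cap\{n\ge N/4\}$. Fix such inputs.

The sum in (6) is the probability that two walkers, independent given the permutations, end at the same leaf. In one epoch, a walker enters any given leaf with probability at most $h$. If it leaves a leaf, it cannot return within that epoch. We bound the probability that the walkers end an epoch at the same leaf according to how they start it.

- *At the same leaf.* Both stay with probability at most $q^2$, because $\Lambda_i\ge\kappa$. They meet at another leaf with probability at most $h$.
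- *Both at the hub.* The probability is at most $h$.
- *At different vertices.* Give the hub position $0$, and number the leaves in the order in which the walkers encounter them. The distance $\ell$ between the two starting positions satisfies $\Pr(\ell=j)\le2/n$ for each $j$. A meeting can occur only at the later starting position or after it. The earlier walker ends at any given such leaf with probability at most $h(1-h)^{\ell-1}$. Averaging over $\ell$ bounds the meeting probability by $2/n$.

From any start, both walkers end the epoch at the hub with probability at most $1/(nh)$. Indeed, a walker that starts at a leaf ends at the hub with probability at most $\frac1n\sum_{j\ge0}(1-h)^j$. A walker that starts at the hub stays there with probability $(1-h)^n$.

Let $S_k$ be the probability of sharing a leaf after $k$ epochs. The permutations are independent, so
$$S_1\le h,\qquad S_{k+1}\le(q^2+h)S_k+3/n.$$
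Since $Kh\le1$, this gives $S_K\lesssim hq^{2K-2}+Kh^2+K/n$. ∎

### A.4 Step IV: The Reuse Rates and the Proof of Theorem 4.1

**Lemma A.3.** In both problems,
$$\bar{\mathcal R}^*(1,T)\gtrsim\min\Big\{1,\frac{\sqrt N}{T\log N}\Big\}\ \text{ for all }T,\qquad \bar{\mathcal R}^*(1,T)\lesssim\frac{\sqrt N}T\ \text{ for }3N\le T\le N^2.$$

*Proof.* For the lower bound, (5) lets us assume $\eta pT>1/2$. By the conditional Jensen inequality, $z_t=\mathbb E(\theta_t^{\rm c})^2$ satisfies $z_{t+1}\ge(1-\eta\bar h)^2z_t+\eta^2\bar h$. Since $\bar h\ge p$, we get $\bar hz_T\gtrsim\eta\bar h\gtrsim h/(pT)$.

For the upper bound, the recursion $\mathbb E(\theta^{\rm s}_{t+1})^2\le(1-\eta p)\mathbb E(\theta_t^{\rm s})^2+\eta^2p$ gives
$$p\,\mathbb E(\theta_T^{\rm s})^2\le e^{-\eta pT}+\eta p.$$
On $e_{\rm s}^\perp$, the second moment of $\theta_t$ is at most $\eta I$. This follows by induction from
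$$\eta\,\mathbb E(I-\eta xx^\top)^2+\eta^2H\preceq\eta(I-\eta H)+\eta^2H=\eta I.$$
Thus $\mathbb Eu^2\le\eta h$. Take $\eta=3N/T$ and use (4). ∎

*Proof of Theorem 4.1.* The number $T=\lceil C\sqrt N/\underline R\rceil$ lies in $[3N,N^2]$. Lemmas A.1 and A.3 therefore give $NE_0\lesssim\sqrt N/\underline R$. Since $\bar{\mathcal R}_1^*=o(1)$ by Lemma A.2, Lemma A.3 also gives $NE_1\gtrsim\sqrt N/(\bar{\mathcal R}_1^*\log N)$. Hence
$$\frac{E_1}{E_0}\gtrsim\frac{\underline R}{\bar{\mathcal R}_1^*\log N}. \tag{7}$$

For (a), we have $\underline R\ge N^{-0.7}/\log N$. Lemma A.2 and (2) give $\bar{\mathcal R}_1^*\lesssim N^{-0.9}$. Together with (7), these prove the three claims.

For (b), we are in Case 1, with $r=2m-1$ and $K=m+1$. Let constants depend on $m$. By (3),
$$q^{2m}\lesssim e^{-2(r+1)s}=N^{-0.1-1/(10r)}.$$
Thus $\bar{\mathcal R}_1^*\lesssim N^{-0.6-1/(10r)}$, whereas $\underline R\gtrsim N^{-0.6}/\log N$. Since $1/(10r)>1/(20m)$, both ratios are as claimed. ∎

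### A.5 Proof of Theorem 4.2

**Lifting the dynamics.** Fix the dataset, and put $\gamma=\|w^*\|+K\sum_i|\xi_i|$. Then $\mathbb E\gamma^2\le(\|w^*\|+\sigma KN)^2$, and $\|\theta\|\le\gamma$ throughout the run. We may assume $\gamma>0$.

Lift $\theta$ to $U(\theta)=(\theta\theta^\top,\gamma\theta,\gamma^2)$, using the Frobenius norm on the first component. Then $\|U(\theta)\|\le\sqrt3\gamma^2$. The risk is a linear functional of $U$ with norm at most $1/2$, because $\|H\|_F\le1$.

An affine map $\theta\mapsto G\theta+f$, with $\|G\|\le1$ and $\|f\|\le\gamma$, lifts to the linear map $\mathcal D+\mathcal N$, where
$$\mathcal D(\Theta,z,\tau)=(G\Theta G^\top,Gz,\tau),$$
$$\mathcal N(\Theta,z,\tau)=\Big(\frac{Gzf^\top+fz^\top G^\top}\gamma+\frac{\tau ff^\top}{\gamma^2},\ \frac{\tau f}\gamma,\ 0\Big).$$
Here $\mathcal N$ is strictly block triangular, and $\|\mathcal N\|\le4\|f\|/\gamma$.

**Reversibility.** Put $g=\lfloor(m+1)/(r+1)\rfloor$, and write $K=k_0+gJ$ with $0\le k_0<g$. Set $k_j=k_0+gj$, so that $k_r\le m$.

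Let $\mathcal M=\bar{\mathcal D}+\bar{\mathcal N}$ be the lift of $g$ epochs, averaged over their permutations. Reversing all the steps preserves their law and transposes $G$. Hence $\bar{\mathcal D}$ is a self-adjoint contraction. Also $\|\bar{\mathcal N}\|\le4$. With $V=(z-\bar{\mathcal D})^{-1}$, triangularity gives
$$(z-\mathcal M)^{-1}=V+V\bar{\mathcal N}V+V\bar{\mathcal N}V\bar{\mathcal N}V.$$

For $j\ge1$, consider the ellipse $z=\cosh(1/j+i\vartheta)$. It has bounded length, and $|\mathsf T_j|\le\cosh1$ on it. Its distance from $[-1,1]$ is at least $\cosh(1/j)-1\ge1/(2j^2)$. Cauchy's formula therefore gives $\|\mathsf T_j(\mathcal M)\|\lesssim j^6$.

**Truncation.** Let $X$ be a sum of $J$ independent uniform signs. Substituting $z=\cos\vartheta$ shows that $z^J=\mathbb E\,\mathsf T_{|X|}(z)$. Define
$$\sum_{j\le r}c_jz^j=\mathbb E\big[\mathsf T_{|X|}(z)\mathbf 1_{|X|\le r}\big].$$
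By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_j$ sum to at most $(1+\sqrt2)^j$. Thus $\sum_j|c_j|\le e^r$. Hoeffding's inequality and $g\ge(m+1)/(2r+2)$ give
$$\Big\|\mathcal M^J-\sum_jc_j\mathcal M^j\Big\|\lesssim J^6e^{-(r+1)^2/(2J)}\le K^6e^{-(r+1)(m+1)/(4K)}.$$
Apply this to the mean lifted state after $k_0$ epochs, and then average over the dataset. This proves the displayed bound of the theorem.

For the last assertion, the case $K\le m$ is a direct measurement. Otherwise, with $c\le1/2$, we have $K\le2cm\min\{m,B\}/\log N$. Take $r=\min\{m,\lfloor B/2\rfloor\}$. The total error is at most $e^{-B/2}+CN^{10-1/(16c)}$, which is at most $N^{-2}$ for small $c$. ∎

### A.6 Proof of Corollary 4.3

For the upper bound, apply Lemma 3.2 with $m=\min\{K,\lceil C\sqrt{K\log N}\rceil\}$. If $m=K$, the risk is determined exactly. Otherwise, apply Theorem 4.2 with $B=\infty$.

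For the lower bound, apply Theorem 4.1 with $B=\infty$ and $m=\lfloor c\min\{K,\sqrt{K\log N}\}\rfloor$. ∎

## B Proof of Theorem 5.1

**Construction.** Use Lemma 4.4 with $r=2m-1$, $s=1/r$ and $L=1$. Then $\kappa\asymp m^{-2}$ and $\alpha>0.4$. Put
$$c_0=\Big(\sum_ii^{b_0-a}\Big)^{-1},\qquad\lambda_i=c_0\kappa\,i^{-a},\qquad t_i=\kappa\,i^{-b}.$$
Under $\mathcal D_b$, the input $\sqrt\Lambda\,e_i$ has probability $\lambda_i\mu_{t_i}(\{\Lambda\})/\Lambda$ for each atom $\Lambda$ of $\mu_{t_i}$. These probabilities sum to at most $\sum_i\lambda_i/t_i\le1$. The remaining mass goes to $x=0$. The Hessian is $\operatorname{diag}(\lambda_i)$ for every $b$.

**The problems are twins.** All updates commute. If sample $j$ is used with rates $\eta_{j,1},\eta_{j,2},\dots$, the expected risk is
$$\frac12\sum_i\lambda_i\prod_j\Big(1-\lambda_i\int\frac{1-\prod_l(1-\eta_{j,l}\Lambda)^2}{\Lambda}\,d\mu_{t_i}(\Lambda)\Big). \tag{8}$$
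For multiplicity at most $m$, the integrand is a polynomial of degree at most $2m-1$. So (8) does not depend on $b$.

**The tuned risk.** Expression (8) is nonincreasing in every rate, so $\eta=1$ is optimal. Thus
$$\bar{\mathcal R}^*(K,N)=\frac12\sum_i\lambda_i(1-\phi_i)^N,\qquad\phi_i=\lambda_i\int\frac{1-(1-\Lambda)^{2K}}\Lambda\,d\mu_{t_i}.$$
The integrand is comparable to $\min\{K,1/\Lambda\}$. The measure $\mu_{t_i}$ is supported on $[t_i,1]$ and has mass at least $0.4$ at $t_i$. Therefore
$$\phi_i\asymp\min\{\kappa Ki^{-a},\,i^{-(a-b)}\}.$$

Put $I=\min\{(\kappa KN)^{1/a},N^{1/(a-b)}\}$. Both $a$ and $a-b$ exceed $1$. Hence $N\phi_i\gtrsim I/i$ for $i\le I$, and $N\phi_i\lesssim I/i$ for $i\ge I$.

Each term with $i\le I$ is at most $C\kappa i^{-a}e^{-cI/i}\lesssim\kappa I^{-a}$. Every term is at most $\lambda_i$, and each term with $i\ge CI$ is comparable to $\lambda_i$. It follows that
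$$\bar{\mathcal R}^*(K,N)\asymp\kappa\max\{1,I\}^{1-a},\qquad\bar{\mathcal R}^*(1,T)\asymp\kappa\max\{1,\kappa T\}^{(1-a)/a}.$$
When $N\ge Cm^2$, the number $I$ exceeds a large constant. Comparing the two risks then gives $\kappa N\,E_b(K,N)\asymp I^a$, which is the claim. ∎

## C Proof of Theorem 6.1

### C.1 The Upper Bound

The case $K\le m$ is immediate, so let $m<K$. Fix the dataset and a realization of the run. For a set $S$ of steps, let $\mathcal R_S$ be the risk when only the steps in $S$ are performed. We approximate the full risk by a data-independent linear combination of those $\mathcal R_S$ that have multiplicity at most $m$.

Let $\mathcal M_t=\mathcal D_t+\mathcal N_t$ be the lift of step $t$, as in Appendix A.5. Each $\mathcal D_t$ is self-adjoint with spectrum in $[0,1]$, and $\sum_t\|\mathcal N_t\|\le4$. Put $\omega=m/K$ and
$$\phi_\pm(z)=\cosh\omega\cdot\frac{e^{-\omega}(1\pm z)}{1\pm e^{-2\omega}z}.$$
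These functions are analytic on the disc $|z|\le e^\omega$ and have modulus $\cosh\omega$ on its boundary. They satisfy $\phi_+(1)=1$, $\phi_-(1)=0$ and $\phi_+(0)=\phi_-(0)$.

Replace each step $t$ that uses sample $i$ by
$$\phi_+(z_i)\mathcal M_t+\phi_-(z_i)(I-\mathcal M_t),$$
and let $F(z_1,\dots,z_N)$ be the resulting value of the risk functional. Then $F(1,\dots,1)$ is the full risk.

Suppose that $|z_i|=e^\omega$ for $i$ in a set $W$, and that $z_i=1$ otherwise. By the spectral theorem, a step on a sample in $W$ has norm at most $\cosh\omega\,(1+2\|\mathcal N_t\|)$. Any other step has norm at most $1+\|\mathcal N_t\|$. Hence
$$|F|\le e^8\gamma^2e^{K\omega^2|W|/2}. \tag{9}$$

Let $K_i$ and $k_i(S)$ count the uses of sample $i$ in the run and in $S$. Expanding the product gives
$$F=\sum_S\mathcal R_S\prod_i\phi_-(z_i)^{K_i-k_i(S)}\big(\phi_+(z_i)-\phi_-(z_i)\big)^{k_i(S)}.$$
Let $\widehat F$ be the sum of the Taylor coefficients of $F$ that have degree at most $m$ in every variable. Since $\phi_+-\phi_-$ vanishes at $0$, we have $\widehat F=\sum_Sc_S\mathcal R_S$, where only sets with $\max_ik_i(S)\le m$ occur. The coefficients $c_S$ do not depend on the data. So $\mathbb E\widehat F$ is the same for $m$-twins.

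For a function of one variable, the sum of the Taylor coefficients of degree above $m$ is at most $e^{-\omega m}/(e^\omega-1)\le Ke^{-\omega m}$ times its maximum modulus on $|z|=e^\omega$. Apply inclusion–exclusion over the set $W$ of variables whose degree exceeds $m$. By (9),
$$|\widehat F-F(1,\dots,1)|\le e^8\gamma^2\Big[\big(1+Ke^{-m^2/(2K)}\big)^N-1\Big].$$
Here $\mathbb E\gamma^2\le4N^4$. If $c_A\le1/2$, the assumptions give $K\le2c_Am^2/\log N$. The expected error is then at most $N^{-A}/2$ for small $c_A$. ∎

### C.2 The Lower Bound

**Construction.** Take $\mu_0$ and $\mu_\kappa$ from Case 1 of Appendix A.2. Put $h=N^{-1/2}$, $\varepsilon=N^{-2}$, $\beta=N^{-7}$, $d=N^{24}$ and $T=KN\le N^{1.1}$. An input is *plain* or *coupled*, each with probability $1/2$:
$$x=\sqrt h\,e_{\rm c}\qquad\text{or}\qquad x=\beta e_{\rm c}+\varepsilon\zeta e_{\rm s}+\sqrt\Lambda\,v,$$
where $\zeta$ is a uniform sign.

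In problem 1, $\Lambda\sim\mu_0$ if $\zeta=1$, and $\Lambda\sim\mu_\kappa$ if $\zeta=-1$. In problem 0, $\Lambda\sim(\mu_0+\mu_\kappa)/2$ independently of $\zeta$. Both problems have $w^*=-e_{\rm c}-\beta\varepsilon Ze_{\rm s}$, where
$$Z=\frac1{2h}\int(1-\Lambda)^{K-1}\,d(\mu_0-\mu_\kappa).$$
By (2) and $\alpha\ge N^{-0.1}$, we have $N^{0.4}/4\le Z\le1/(2h)$.

The marginal law of $\Lambda$ is the same in both problems, and so are its first $2m-1$ moments given $\zeta$. As in Case 1, the input moments therefore agree up to order $4m$, and the problems are $m$-twins. The Hessian is diagonal, with slow entry $\varepsilon^2/2$.

**Problem 0.** Any run produces $\theta=M(e_{\rm c}+\beta\varepsilon Ze_{\rm s})$, where $M$ is a product of at most $T$ contractions. Each factor moves $e_{\rm s}$ by at most $\varepsilon$, so $\langle e_{\rm s},Me_{\rm s}\rangle\ge1-T\varepsilon\ge1/2$. Reflecting $e_{\rm s}$ preserves the input law, so $\mathbb E\langle e_{\rm s},Me_{\rm c}\rangle=0$. Thus $\mathbb E\theta^{\rm s}\ge\beta\varepsilon Z/2$, and
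$$\bar{\mathcal R}_0^\dagger(K,N)\ge\beta^2\varepsilon^4Z^2/16\gtrsim N^{-21.2}. \tag{10}$$

**Problem 1.** Take $\eta=1$. We always have $\|\theta\|\le2$. We may restrict to datasets with distinct private coordinates and at least $N/4$ plain samples. The other datasets contribute $O(N^2/d+e^{-N/8})=O(N^{-22})$ to the expected risk.

A coupled step applies a contraction to the part of $\theta$ orthogonal to $e_{\rm c}$, and then adds a vector of norm at most $2\beta$. That part therefore has norm at most $3\beta T$. Every coupled residual $\langle x,\theta\rangle$ is thus $O(\beta T)$. Let $\Pi_t$ be $1-h$ raised to the number of plain steps up to time $t$. Summing the updates gives
$$\theta_t^{\rm c}=\Pi_t+O(\beta^2T^2),\qquad\theta_t^{\rm s}=O(\beta\varepsilon T^2).$$
Also $\Pi_t\le e^{-\sqrt N/4}$ for $t\ge N$.

Suppose that a coupled sample has its $k$-th visit at step $t$. The non-private part of its residual is
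$$f_k=\beta\theta_{t-1}^{\rm c}+\varepsilon\zeta\theta_{t-1}^{\rm s}=\beta\big(\Pi_{t-1}+O(\varepsilon^2T^2)\big).$$
Let $\Sigma_k$ be the sum of its first $k$ residuals. The private part of its $k$-th residual is $-\Lambda\Sigma_{k-1}$, so $\Sigma_k=(1-\Lambda)\Sigma_{k-1}+f_k$. In total, the sample changes $\theta^{\rm s}$ by $-\varepsilon\zeta\Sigma_K$.

Index the samples by their positions in the first epoch. Put $Y_t=\zeta_t(1-\Lambda_t)^{K-1}$ for coupled samples and $Y_t=0$ for plain ones. Since $\varepsilon^2T^3\le1$,
$$\frac{\theta_T^{\rm s}}{\beta\varepsilon}=Z-\sum_{t\le N}Y_t\Pi_{t-1}+O(1).$$
Let $\chi_t$ indicate that sample $t$ is plain. Then $\sum_{t\le N}h\chi_t\Pi_{t-1}=1-\Pi_N$ and $Z\Pi_N\le1$, so
$$\frac{\theta_T^{\rm s}}{\beta\varepsilon}=\sum_{t\le N}(Zh\chi_t-Y_t)\Pi_{t-1}+O(1).$$

Under the unrestricted data law, the variables $Zh\chi_t-Y_t$ are i.i.d. and bounded by $1$. They have mean zero by the choice of $Z$. The sum is therefore a martingale, with second moment at most $\sum_{t\ge0}(1-h/2)^t=2/h$.

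Adding the slow, common and private contributions gives
$$\bar{\mathcal R}_1(K,N;1)\lesssim\frac{\beta^2\varepsilon^4}h+\beta^4T^4+\frac1d+N^{-22}\lesssim N^{-21.5}.$$
Together with (10), this proves part (b). ∎
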